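# Estimability of Mutual Information in Bounded Density-Ratio Models with Arbitrary Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of mutual information when the marginals are arbitrary and the density ratio belongs, up to bounded one-variable factors, to a countable, uniformly bounded model. We measure the model by two sectional dimensions: its fat-shattering dimensions in one variable with the other held fixed. For models bounded away from zero and normalized as odds ratios, we prove that mutual information can be estimated uniformly if and only if both dimensions are finite at every scale. Without assuming positivity, we construct an estimator whose rate is determined by their product. This rate is optimal, up to logarithms, in the worst case over models with given dimensions. The results cover models in which both unrestricted maximum likelihood and two-sample divergence estimation fail.

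## I. INTRODUCTION

Let $(X,Y)$ have law $P$ with marginals $\mu$ and $\nu$, and let $Q:=\mu\otimes\nu$. The mutual information (MI) of $X$ and $Y$ is
$$I(P):=\int w\log w\,dQ,\qquad w:=\frac{dP}{dQ}.\tag{1}$$
Suzuki, Sugiyama, and Tanaka [1] proposed to estimate it by modeling only the density ratio $w$. They proved a rate for their method, Maximum Likelihood Mutual Information (MLMI), under a bracketing condition. They also stressed that the product form of $Q$ distinguishes MI from a general divergence. This raises two questions. For which ratio models can MI be estimated with no assumption on the marginals? And how much does the product form help?

In this paper, we answer these questions through the restrictions of the model to lines $y=\text{const}$ and $x=\text{const}$. For odds-ratio models bounded above and away from zero, MI can be estimated uniformly exactly when these restrictions have bounded dimension at each scale. For all bounded models, we give a rate in terms of the two dimensions and show that it is worst-case optimal up to logarithms. For instance, if $w$ lies in a model bounded by $\eta$ whose two dimensions are at most $d_X$ and $d_Y$, the error from $n$ samples is at most $\sqrt{\eta d_Xd_Y/n}$, up to logarithms. The ordinary dimension of such a model may be infinite.

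All proofs of the theorems are in the Appendix.

## II. NEW MI ESTIMATOR

**Formulation:** We observe $n\ge3$ i.i.d. pairs from a law $P\ll Q$ on $\mathcal X\times\mathcal Y$. The two spaces are arbitrary measurable spaces with measurable singletons. We write $Qf:=\int f\,dQ$ and $h^2(v,v'):=Q(\sqrt v-\sqrt{v'})^2$.

Fix $\eta\ge2$. A *model* is a non-empty countable set $\mathcal G$ of measurable functions $g:\mathcal X\times\mathcal Y\to[0,\eta]$. A ratio must integrate to one against each unknown marginal, so we allow one-variable factors:
$$\mathcal G^*:=\{a(x)b(y)g(x,y)\mid g\in\mathcal G,\ a,b\text{ measurable with values in }[1/\eta,\eta]\}.$$
Let $\mathcal P(\mathcal G)$ be the set of laws with $w\in\mathcal G^*$. The minimax risk and the modeling error are
$$R_n(\mathcal G):=\inf_{\hat I}\sup_{P\in\mathcal P(\mathcal G)}E|\hat I-I(P)|,\qquad A(P):=\inf_{v\in\mathcal G^*}h^2(v,w).$$
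Countability serves only for measurability; pointwise limits of members of $\mathcal G^*$ have zero modeling error. Constants $c,C>0$ depend only on $\eta$ and may change between occurrences.

**Sectional Dimensions:** A function class *$t$-shatters* points $z_1,\dots,z_d$ if there are thresholds $s_i$ such that, for each $\sigma\in\{\pm1\}^d$, some member $f$ satisfies $\sigma_i(f(z_i)-s_i)\ge t$ for all $i$. The fat-shattering dimension $\mathrm{fat}_t$ is the supremum of such $d$. Define
$$D_X(t):=1\vee\sup_y\mathrm{fat}_t\{\sqrt{g(\cdot,y)}\mid g\in\mathcal G\},\qquad D_Y(t):=1\vee\sup_x\mathrm{fat}_t\{\sqrt{g(x,\cdot)}\mid g\in\mathcal G\}.$$
These are scale-sensitive versions of the dimension used in [2]–[4]. For $z>0$, put
$$r(z):=\sup_{0<t\le1}\min\Big\{t^2,\ t\sqrt{D_X(t)D_Y(t)/z}\Big\}.\tag{2}$$
Then $r(z)\to0$ as $z\to\infty$ exactly when both dimensions are finite for every $t>0$.

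**Maximum Likelihood over a Finite List:** Let $\delta:=r(n/\log^4n)$, so that $n^{-1/2}\le\delta\le r(n)\log^2n$. If $\delta>1/8$, set $\hat v:=1$ and $\hat I:=0$. Otherwise $n\ge64$, and we take four disjoint subsamples $\{(x_i^k,y_i^k)\}_{i=1}^N$, $k=1,\dots,4$, with $N:=\lfloor n/4\rfloor$.

*Step 1 (thinning).* Let $T$ be the set of $t\in\{1,\frac12,\frac14,\dots\}$ with $t^2>\delta$. By (2),
$$t^2D_X(t)D_Y(t)\log^4n\le n\delta^2\qquad(t\in T).\tag{3}$$
Hence the integers
$$m_t:=\lceil t^2D_X(t)\log^2n/\delta\rceil,\qquad m'_t:=\lceil t^2D_Y(t)\log^2n/\delta\rceil$$
are at most $\lceil n\delta\rceil\le N$. Call $g$ and $g'$ *close* if, for every $t\in T$,
$$|\sqrt g-\sqrt{g'}|\le6t\quad\text{on the grid }\{x_i^1\}_{i\le m_t}\times\{y_j^2\}_{j\le m'_t}.$$
Go through $\mathcal G$ in a fixed order, retaining each function that is not close to one already retained. This gives a finite set $\hat{\mathcal G}$.

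*Step 2 (factors).* Let $m_0:=\lceil\sqrt n\rceil$, and let $\mathrm{clip}$ be the projection onto $[1/\eta,\eta]$. For $S,S'\subseteq\{1,\dots,m_0\}$, define
$$\frac1{a_{g,S}(x)}:=\mathrm{clip}\Big(\frac\eta{m_0}\sum_{j\in S}g(x,y_j^3)\Big),\qquad\frac1{b_{g,S'}(y)}:=\mathrm{clip}\Big(\frac\eta{m_0}\sum_{i\in S'}g(x_i^3,y)\Big).$$
Let $\mathcal V$ consist of all functions $a_{g,S}\,b_{g,S'}\,g+\delta$ with $g\in\hat{\mathcal G}$.

*Step 3 (likelihood).* Let $\hat v$ maximize over $\mathcal V$ the Lagrangian form of the MLMI criterion,
$$\hat J(v):=\frac1N\sum_i\log v(x_i^4,y_i^4)-\frac1{N(N-1)}\sum_{i\ne j}v(x_i^4,y_j^4)+1.\tag{4}$$
Our estimator is $\hat I:=\hat J(\hat v)$.

## III. RATES OF CONVERGENCE

**General Models:** Here both the model and the true ratio may vanish.

**Theorem 1:** For every model and every $P$ with $w\le\eta^3$,
$$E|\hat I-I(P)|+Eh^2(\hat v,w)\le C\Big(A(P)+\delta\log\frac2\delta\Big)\log\frac2\delta.$$
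In particular, $R_n(\mathcal G)\le Cr(n)\log^4n$.

No bound in terms of the sectional dimensions can be better by more than logarithmic factors.

**Theorem 2:** Let $d_X,d_Y:(0,1]\to\{1,2,\dots\}$ be non-increasing, and define $\bar r$ by (2) with $d_X,d_Y$ in place of $D_X,D_Y$. There is a model on $\mathbb N\times\mathbb N$ with values in $[\frac12,\frac32]$ such that $D_X\le d_X$, $D_Y\le d_Y$, and
$$R_n(\mathcal G)\ge c\,\bar r(n)/\log n\qquad\text{for all }n\ge3.$$

Evaluating (2) for powers of $t$ gives the following.

**Corollary 1:** If $D_X(t)=O(t^{-p})$ and $D_Y(t)=O(t^{-q})$ with $p,q\ge0$, then
$$R_n(\mathcal G)=O\big((n^{-1/2}+n^{-2/(2+p+q)})\log^4n\big).$$
For each $p,q$, there is such a model for which the power of $n$ is optimal.

**Odds-Ratio Models:** We call $\mathcal G$ an *odds-ratio model* (cf. [5]) if there are points $x_0,y_0$ such that every $g\in\mathcal G$ satisfies
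$$\eta^{-1/2}\le g\le\eta^{1/2},\qquad g(x_0,\cdot)=g(\cdot,y_0)=1.$$
Any model uniformly bounded away from zero can be put in this form. One replaces $g$ by $g(x,y)g(x_0,y_0)/(g(x,y_0)g(x_0,y))$ and enlarges $\eta$.

For these models, the bounds on the factors are automatic. Suppose that $w=abg$ with any positive $a,b$, scaled so that $\nu b=1$. Then $1/a=\int gb\,d\nu$ lies in $[\eta^{-1/2},\eta^{1/2}]$, and $1/b=\int ga\,d\mu$ lies in $[1/\eta,\eta]$, almost everywhere.

The next lower bound applies to each individual model.

**Theorem 3:** There are $c,C$ such that, for every odds-ratio model and every $t\in[n^{-1/4},1]$,
$$\max\{D_X(t),D_Y(t)\}\ge Cn^2t^4\log^3n\quad\Longrightarrow\quad R_n(\mathcal G)\ge ct^2.$$

Together with Theorem 1, it leads to the characterization.

**Theorem 4:** For an odds-ratio model, the following are equivalent.

1. MI can be estimated uniformly: $R_n(\mathcal G)\to0$.
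2. The ratio can be estimated uniformly: some estimators $\tilde v_n$ satisfy $\sup_{P\in\mathcal P(\mathcal G)}Eh^2(\tilde v_n,w)\to0$.
3. For every $\epsilon>0$, some test with a fixed sample size distinguishes all product laws from all $P\in\mathcal P(\mathcal G)$ with $I(P)\ge\epsilon$, with both error probabilities at most $1/4$.
4. $D_X(t)$ and $D_Y(t)$ are finite for every $t>0$.

Thus, in these models, the single number $I(P)$ can be estimated only when the whole ratio can.

**Large MI:** A ratio bounded by $\eta$ has MI at most $\log\eta$, so the dependence on $\eta$ matters for strongly dependent variables. Let $R_n^0(\mathcal G)$ be the minimax risk over the laws with $w\in\mathcal G$, that is, without additional factors.

**Theorem 5:** Let $d_X,d_Y$ be positive integers with $\rho:=\sqrt{\eta d_Xd_Y/n}\le1/8$. If $D_X(t)\le d_X$ and $D_Y(t)\le d_Y$ for all $t>0$, then
$$R_n^0(\mathcal G)\le C\rho\log^3n.$$
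If also $d_X\ge4\log_2n$, some finite model with these bounds has $R_n^0(\mathcal G)\ge c\rho/\sqrt{\log n}$. Here $c$ and $C$ are absolute constants.

## IV. MODEL SELECTION

A hold-out version of the cross validation in [1] adapts to the best of several models $\mathcal G_1,\dots,\mathcal G_M$. Let $A_j$ and $r_j$ be their modeling errors and rate functions. Compute the estimates $\hat v_1,\dots,\hat v_M$ from $\lfloor n/2\rfloor$ samples. Evaluate (4) for each of them on the remaining samples, and let $\hat I^{\rm HO}$ be the largest value.

**Theorem 6:** If $n\ge6$ and $w\le\eta^3$, then
$$E|\hat I^{\rm HO}-I(P)|\le C\min_j\{A_j(P)\log^2n+r_j(n)\log^5n\}+C\frac{\log M}n.$$

## V. RELATION TO EXISTING METHODS

**Variational Estimators:** The rate $n^{-1/(2+\gamma)}$ in [1] assumes a bracketing exponent $\gamma<2$ under the given marginals and a model bounded away from zero. The analyses of convex risk minimization [6] and neural estimators [7] also control the complexity of the model on the joint space. Those conditions are sufficient ones. We know of no earlier necessary and sufficient condition for estimating MI in such models.

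**Smoothness-Based Methods:** Integral functionals of smooth densities are studied in [8], [9], and divergence estimation with a smooth ratio in [10]. For smooth densities, bias correction can reach $n^{-1/2}$ with less smoothness than Corollary 1 requires. We do not claim that Theorem 1 is optimal for every model.

**Limits at Large MI:** McAllester and Stratos [11] showed that distribution-free lower confidence bounds on MI are $O(\log n)$. Theorem 5 concerns estimation within a known model and identifies the joint dependence on $\eta$ and the dimensions.

**Learning in Product Spaces:** This is the closest earlier work. Livni and Mansour [2] introduced the VC dimension of sections, and Coregliano and Malliaris [3] related it to packing under product measures. Holzman, Moran, and Shlimovich [4] proved that it characterizes when the probabilities of a family of events can be estimated simultaneously, under uniform absolute continuity of $P$ with respect to $Q$. For two variables, sectional dimension $d$, and $w\le\eta$, their bound is $\tilde O(\eta^2d^2/\epsilon^4)$ samples for accuracy $\epsilon$.

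Choosing representatives on a sample grid is their idea. Our Step 1 uses a different grid at each scale, which produces the rate (2). Their necessity argument concerns all the probabilities at once and does not apply to one functional.

**Tools:** Lemma 1 is the counting argument of Alon et al. [12]. Lemma 2 replaces one marginal at a time, as in [2], [13]. Lemma 4 uses Maurey's sampling argument [14]; dimension-free estimation of such factors is known in entropic optimal transport [15]. The lower bounds use the standard method of mixtures [16].

## VI. EXAMPLES

**(a) Bounded variation along lines:** Let $X,Y$ be real and $w\le\eta$. Suppose that $\sqrt w$ has total variation at most $V$ on every axis-parallel line. Then MI can be estimated with error $C(V+2)n^{-1/2}\log^4n$, whatever the marginals.

To see this, let $\mathcal G$ consist of the $g\le\eta$ for which $\sqrt g$ is a rational-valued step function on a finite rational grid, with variation at most $V+1$ on lines. The conditional expectations of $\sqrt w$ on dyadic grids converge in $L^2(Q)$. After null intervals are merged with their neighbors, they have variation at most $V$ on lines, because $Q$ is a product. Thus $A(P)=0$. If $d$ points on a line are $t$-shattered, subtracting the two alternating patterns gives $4t(d-1)\le2(V+1)$. Hence $r(n)\le(V+2)/\sqrt n$.

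**(b) Matchings:** We adapt an example of [4]. On $\{0,1,\dots\}^2$, let $\mathcal G=\{1+\mathbf 1_S\}$, where $S\subset\{1,2,\dots\}^2$ is finite and meets each axis-parallel line at most once. This is an odds-ratio model with $\eta=4$ and $D_X=D_Y=1$, so $R_n(\mathcal G)\le Cn^{-1/2}\log^4n$.

Maximum likelihood without thinning fails here. Let $X,Y$ be independent and uniform on $\{1,\dots,k\}$. As $k\to\infty$, the sample itself is an admissible $S$ with probability tending to one. Then (4) reaches $\log2$, although $I(P)=0$.

Two-sample divergence estimation also fails, for every method. Let $Q'$ be uniform on $2k$ diagonal points, and let $dP'/dQ'=\frac23(1+\mathbf 1_S)$ for a random half $S$. The divergence of $P'$ from $Q'$ is a positive constant. For fixed $n$, formula (7) below shows that this mixture becomes indistinguishable from $P'=Q'$ as $k\to\infty$. The product form of $Q$ can therefore turn an impossible problem into a nearly parametric one.

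**(c) Zeros:** Positivity cannot simply be omitted from Theorem 4. Take $g(x,y)=\mathbf 1\{y=\psi(x)\}$, with $\psi:\mathbb N\to\{0,1\}$ finitely supported. Then $D_X(1/2)=\infty$, but MI equals the entropy of the binary variable $Y$ and is easily estimated.

## VII. CONCLUSIONS

Sectional dimensions decide whether MI can be estimated in a bounded, positive odds-ratio model with arbitrary marginals. For all bounded models, they determine the worst-case rate up to logarithms. The estimator searches an exponentially large list, and we make no claim of computational efficiency. Efficient algorithms and the exact logarithmic factors remain open.

## APPENDIX: PROOFS

### A. Covering along Sections

Let $\Lambda\subset\mathbb R$ have $K$ elements, and let $\emptyset\ne Z\subseteq\Lambda^m$. For $\gamma>0$, a *$\gamma$-cube* of $Z$ consists of a set $S$ of coordinates and values $\alpha_i,\beta_i\in\Lambda$ with $\beta_i-\alpha_i\ge\gamma$, such that each vector in $\prod_{i\in S}\{\alpha_i,\beta_i\}$ is the restriction of a member of $Z$. Its dimension is $|S|$.

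**Lemma 1:** Suppose that any two members of $Z$ differ by at least $\gamma$ in some coordinate. Let $d$ be the largest dimension of a $\gamma$-cube, and let $\ell:=\log_2(3mK^2)$. Then $\log_2|Z|\le(d+1)\ell^2$.

*Proof:* We show by induction that if $|Z|\ge2^{\ell j}$, then $Z$ has at least $2^j$ cubes, counting the empty one. This is clear for $j=0$.

For $j\ge1$, form at least $|Z|/3$ disjoint pairs. Assign to each pair a triple $(i,\alpha,\beta)$ recording a coordinate where its values differ by at least $\gamma$. Some triple occurs at least $2^{\ell(j-1)}$ times. By induction, $\{z\in Z\mid z_i=\alpha\}$ and $\{z\in Z\mid z_i=\beta\}$ each have at least $2^{j-1}$ cubes, none of which uses $i$. A cube of either set is a cube of $Z$. A cube of both gives one more, by adjoining $(i,\alpha,\beta)$. This completes the induction.

There are at most $(mK^2+1)^d\le2^{\ell d}$ cubes, so $\lfloor\log_2|Z|/\ell\rfloor\le\ell d$. ∎

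Let $t\ge1/n$, and fix $y$ and at most $2n$ points of $\mathcal X$. On these points, the sections $\sqrt{g(\cdot,y)}$ split into groups of sup-norm diameter at most $6t$, with
$$\log(\text{number of groups})\le C_0D_X(t)\log^2(n\eta),\tag{5}$$
where $C_0$ is absolute. Indeed, take a maximal family with pairwise distances above $3t$, and group the sections around its members. Round the values of these members down to multiples of $t$. Lemma 1 applies with $\gamma=3t$, and the coordinates of any cube are $t$-shattered with thresholds $\alpha_i+2t$. The same holds with the variables exchanged.

**Lemma 2:** Let $\mathcal U$ be a countable class of measurable functions on $\mathcal X\times\mathcal Y$. Suppose that, for each $y$, its sections on any $2m$ points split into at most $e^L$ groups of diameter at most $s$. Suppose the same for each $x$, with $m',L'$ in place of $m,L$. Let $\mu_m,\nu_{m'}$ be independent empirical measures of $\mu,\nu$. For $\tau\in\mathbb R$ and $0<\epsilon\le1$,
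$$E\sup_{u\in\mathcal U}\big[Q(u>\tau+2s)-(1+\epsilon)^2(\mu_m\otimes\nu_{m'})(u>\tau)\big]_+\le\frac6\epsilon\Big(\frac{L+1}m+\frac{L'+1}{m'}\Big).$$

*Proof:* For fixed $y$, put
$$F_y:=\sup_u\big[\mu(u(\cdot,y)>\tau+s)-(1+\epsilon)\mu_m(u(\cdot,y)>\tau)\big]_+.$$
By Jensen's inequality, $EF_y$ can only increase if $\mu$ is replaced by the empirical measure of an independent copy $x_1',\dots,x_m'$ of the sample. Fix the $2m$ points, and swap each pair $(x_i,x_i')$ independently with probability $1/2$. This preserves the joint law.

For each group, let $U$ be the set of points where some member exceeds $\tau+s$. Every member exceeds $\tau$ on $U$. The supremum is therefore at most the maximum, over these sets and the empty set, of
$$\frac1m\sum_i\big[\mathbf 1_U(x_i')-(1+\epsilon)\mathbf 1_U(x_i)\big].$$
Each summand is either a non-positive constant or uniform on $\{1,-1-\epsilon\}$. In the second case, its moment generating function at $\epsilon/3$ is at most $e^{-\epsilon^2/6+\epsilon^2/8}\le1$. The exponential bound for a maximum gives $EF_y\le3(L+1)/(\epsilon m)$.

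Define $F'_x$ in the same way for the other variable, with thresholds $\tau+2s$ and $\tau+s$. By Fubini's theorem,
$$\begin{aligned}Q(u>\tau+2s)&\le(1+\epsilon)(\mu\otimes\nu_{m'})(u>\tau+s)+\textstyle\int F'_x\,d\mu\\&\le(1+\epsilon)^2(\mu_m\otimes\nu_{m'})(u>\tau)+\textstyle2\int F_y\,d\nu_{m'}+\int F'_x\,d\mu.\end{aligned}$$
Take expectations of the last two terms, using the independence of the samples. ∎

### B. Upper Bounds

**Lemma 3:** In Step 1,
$$\log|\hat{\mathcal G}|\le Cn\delta\log\frac1\delta,\qquad E\sup_{g,g'\text{ close}}h^2(g,g')\le C\delta\log\frac1\delta.$$

*Proof:* For each $t\in T$, apply (5) on each of the $m'_t$ lines of the grid. Functions that share a group on all lines at all scales are close. Hence, by (3),
$$\log|\hat{\mathcal G}|\le C\sum_{t\in T}m'_tD_X(t)\log^2n\le C|T|n\delta.$$

Next apply Lemma 2 to the functions $u=|\sqrt g-\sqrt{g'}|$, with $s=12t$, $\tau=6t$, and $\epsilon=1$. The required groups come from pairs of groups in (5). We obtain random variables $W_t$ with $EW_t\le C\delta/t^2$ such that $Q(u>30t)\le W_t$ for all close pairs. The smallest $t\in T$ has $t^2\le4\delta$, and $u^2\le\eta$, so
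$$u^2\le C\delta+C\sum_{t\in T}t^2\mathbf 1\{u>30t\}.$$
Integrate, and use $|T|\le C\log(1/\delta)$. ∎

**Lemma 4:** If $w\le\eta^3$, then for each fixed $abg\in\mathcal G^*$,
$$E\min_{S,S'}h^2(a_{g,S}b_{g,S'}g+\delta,\,w)\le C\{h^2(abg,w)+\delta\}.$$

*Proof:* Let $\psi(x):=\int g(x,y)b(y)\,d\nu(y)$. Since $\int w\,d\nu=1$, we have $\psi-1/a=a^{-1}\int(abg-w)\,d\nu$. Thus $\mu(\psi-1/a)^2\le Ch^2(abg,w)$.

Put each $j$ in $S$ independently with probability $b(y_j^3)/\eta$. Then $\frac\eta{m_0}\sum_{j\in S}g(x,y_j^3)$ has mean $\psi(x)$ and variance at most $\eta^4/m_0\le C\delta$. Clipping does not increase its distance to $1/a(x)$, and $z\mapsto z^{-1/2}$ is Lipschitz on $[1/\eta,\eta]$. Therefore
$$E\,\mu(\sqrt{a_{g,S}}-\sqrt a)^2\le C\{h^2(abg,w)+\delta\}.$$
The same argument applies to $b$. All factors are bounded, and adding $\delta$ changes a square root by at most $\sqrt\delta$. This proves the bound for random $S,S'$, and hence for the minimum. ∎

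For a positive function $v$, put $J(v):=P\log v-Qv+1$. Then
$$0\le I(P)-J(v)=Q\Big(w\log\frac wv-w+v\Big)\le C_0h^2(v,w)\log\Big(e+\sup\frac wv\Big),\tag{6}$$
with $C_0$ absolute. The last inequality holds because $(z\log z-z+1)/(\sqrt z-1)^2$ extends continuously to $[0,\infty)$ and grows like $\log z$.

**Lemma 5:** Let $w\le\eta^3$, $N\ge3$, and $0<\delta\le1/2$. Let $\mathcal V$ be a fixed finite set of functions with values in $[\delta,\eta^3+1]$. The output of Step 3 satisfies
$$E|\hat I-I(P)|+Eh^2(\hat v,w)\le C\Big(\min_{v\in\mathcal V}h^2(v,w)+\frac1{\sqrt N}\Big)\log\frac1\delta+C\frac{\log(1+|\mathcal V|)}N.$$

*Proof:* Fix $v\in\mathcal V$ and write $h^2=h^2(v,w)$. For three independent observations $(x,y),(x',y'),(x'',y'')$, put
$$\xi:=\log\frac vw(x,y)-(v-w)(x',y'').$$
For $0<\lambda\le1/2$, the weighted arithmetic–geometric mean inequality gives
$$w^{1-\lambda}v^\lambda\le(1-2\lambda)w+2\lambda\sqrt{wv}=w+\lambda(v-w)-\lambda(\sqrt v-\sqrt w)^2.$$
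Also $Q(v-w)^2\le Ch^2$. For a small enough $\lambda=\lambda(\eta)$, it follows that
$$Ee^{\lambda\xi}\le\big(1+\lambda Q(v-w)-\lambda h^2\big)\big(1-\lambda Q(v-w)+C\lambda^2h^2\big)\le e^{-\lambda h^2/2}.$$

Following Hoeffding [17], write $\hat J(v)-\hat J(w)$ as an average, over permutations of the sample, of means of $k=\lfloor N/3\rfloor$ independent copies of $\xi$. Put
$$\Xi:=\max_{v\in\mathcal V}\big[\hat J(v)-\hat J(w)+\tfrac12h^2(v,w)\big]_+.$$
Jensen's inequality gives $Ee^{\lambda k\Xi}\le1+|\mathcal V|$, so $E\Xi\le C\log(1+|\mathcal V|)/N$.

Let $v^*$ minimize $h^2(v,w)$ over $\mathcal V$. Then
$$\hat J(v^*)\le\hat I\le\hat J(w)+\Xi-\tfrac12h^2(\hat v,w).$$
Here $\hat J(w)$ has mean $I(P)$ and standard deviation at most $C/\sqrt N$, since $w\log^2w$ is bounded. Likewise, $\hat J(v^*)$ has mean $J(v^*)$ and standard deviation at most $C\log(1/\delta)/\sqrt N$. Both claims now follow from (6). ∎

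**Proof of Theorem 1:** The case $\delta>1/8$ is immediate. Otherwise, choose $abg\in\mathcal G^*$ with $h^2(abg,w)\le A(P)+\delta$. Let $g'$ be the first member of $\hat{\mathcal G}$ close to $g$. Then $h(abg',w)\le h(abg,w)+\eta h(g,g')$. Apply Lemma 4 to $abg'$ conditionally on the first two subsamples, and use Lemma 3. This gives
$$E\min_{v\in\mathcal V}h^2(v,w)\le C\{A(P)+\delta\log(1/\delta)\}.$$
Moreover, $\log|\mathcal V|\le\log|\hat{\mathcal G}|+m_0\log4\le Cn\delta\log(1/\delta)$. Now apply Lemma 5 conditionally on the first three subsamples. ∎

**Proof of Theorem 6:** Condition on the first half of the sample, and apply Lemma 5 to $\{\hat v_1,\dots,\hat v_M\}$ with $\delta=1/n$. Bound each $Eh^2(\hat v_j,w)$ by Theorem 1, noting that $r_j(\lfloor n/2\rfloor)\le2r_j(n)$. ∎

**Proof of the upper bound in Theorem 5:** Here $\eta\le n$, and all constants are absolute. Run Step 1 with the single scale $t=1/n$ and grid sizes $\lceil\eta d_X/\rho\rceil$ and $\lceil\eta d_Y/\rho\rceil$. Both are at most $\lceil n\rho\rceil\le N$. Let $\mathcal V:=\{g+1/n\mid g\in\hat{\mathcal G}\}$, and let $v^*\in\mathcal V$ attain $h_*^2:=\min_{v\in\mathcal V}h^2(v,w)$. The proof of Lemma 3, with $u^2\le(30/n)^2+\eta\mathbf 1\{u>30/n\}$, gives
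$$\log|\mathcal V|\le Cn\rho\log^2n,\qquad Eh_*^2\le C\rho\log^2n.$$
Let $P_N$ be the empirical law of the fourth subsample. Let $\tilde Q$ be the product of the empirical laws of the $x_i^3$ and the $y_j^4$. Define
$$\tilde I:=\max_{v\in\mathcal V}\{P_N\log v-(1+\rho)^2\tilde Qv+1\}.$$

Apply Lemma 2 to $\{\sqrt g\mid g\in\mathcal G\}$ with $s=6/n$, $\epsilon=\rho$, and $m=m'=N$. Integrate against $2\tau\,d\tau$ on $[0,\sqrt\eta]$, and use $g\le(\sqrt g-12/n)_+^2+24\sqrt\eta/n$. We obtain $W\ge0$ with $EW\le C\rho\log^2n$ such that $Qv\le(1+\rho)^2\tilde Qv+W$ for all $v\in\mathcal V$. Since $1-Qv\le-\log Qv$,
$$\tilde I\le P_N\log w+W+\max_{v\in\mathcal V}P_N\log\frac v{w\,Qv}.$$
Each $v/(w\,Qv)$ has $P$-mean at most one. Given $\mathcal V$, the positive part of the maximum therefore has mean at most $\log(1+|\mathcal V|)/N$. Also $E|P_N\log w-I(P)|\le C\log n/\sqrt n$. Thus $E[\tilde I-I(P)]_+\le C\rho\log^2n$.

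For the other direction, condition on the first two subsamples and evaluate the criterion at $v^*$. We have $Qv^*\le2+2h_*^2$, $|\log v^*|\le C\log n$, and
$$\mathrm{Var}(\tilde Qv^*)\le Q[(v^*)^2]/N\le2\eta\,Qv^*/N.$$
By (6), the conditional mean of $[I(P)-\tilde I]_+$ is at most
$$C\{h_*^2\log n+\rho(1+h_*^2)+\log n/\sqrt n\}.$$
Its expectation is at most $C\rho\log^3n$. ∎

### C. Lower Bounds

Let $P_0$ belong to a family of laws, let $\Pi$ be a finitely supported prior on that family, and put $\bar P:=\int P^n\,d\Pi$. For independent draws $P,P'$ from $\Pi$,
$$4\,\mathrm{TV}(\bar P,P_0^n)^2\le\chi^2(\bar P\|P_0^n)=E\Big(\int\frac{dP}{dP_0}\frac{dP'}{dP_0}\,dP_0\Big)^n-1.\tag{7}$$

**Lemma 6:** If $\mathrm{TV}(\bar P,P_0^n)\le1/2$ and $\Pi(|I(P)-I(P_0)|\ge\Delta)\ge0.9$, the minimax risk over the family is at least $\Delta/10$.

*Proof:* Let an estimator have maximal risk $R$. The event that it differs from $I(P_0)$ by at least $\Delta/2$ has probability at most $2R/\Delta$ under $P_0^n$. Under $\bar P$, it has probability at least $0.9-2R/\Delta$. ∎

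**Block construction:** Let $B,k,k'\in[n]:=\{1,\dots,n\}$ and $t\in(0,1]$. Put $m:=\lceil t\sqrt{n/(Bkk')}\rceil\le n$ and $M:=n^4$. Take uniform marginals for
$$x=(e,l,i,\zeta)\in[B]\times[m]\times[k]\times\{\pm1\}^M,\qquad y=(e',l',j,\sigma)\in[B]\times[m]\times[k']\times\{\pm1\}.$$
For a map $\theta:[B]\times[m]\times[k]\times[k']\to[M]$, define
$$w_0:=B\,\mathbf 1\{e=e'\},\qquad w_\theta:=w_0\Big(1+\frac t2\mathbf 1\{l=l'\}\,\sigma\zeta_{\theta(e,l,i,j)}\Big).$$
Averaging over $\sigma$ or over $\zeta$ shows that these are the ratios of laws $P_0,P_\theta$ with the stated marginals. Let
$$\kappa(s):=\tfrac12[(1+s)\log(1+s)+(1-s)\log(1-s)]\ge s^2/2.$$
Then $I(P_\theta)-I(P_0)=\kappa(t/2)/m\ge t^2/(8m)$.

Draw $\theta$ uniformly. If $\theta$ and $\theta'$ agree at exactly $G$ arguments, the integral in (7) equals
$$1+\frac{t^2G}{4Bm^2kk'}\le1+\frac G{4n}.$$
The variable $G$ is binomial, with at most $M$ trials and success probability $1/M$. Hence $1+\chi^2\le Ee^{G/4}\le\exp(e^{1/4}-1)<2$. By Lemma 6, the risk over these laws is at least
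$$c\min\big\{t^2,\ t\sqrt{Bkk'/n}\big\},\tag{8}$$
with $c$ absolute.

This model has at most $M^k+1$ sections at each fixed $y$, and at most $2^{k'}+1$ at each fixed $x$. For an integer $d\ge1$, a class of at most $2^d+1$ functions cannot shatter $d+1$ points. The sectional dimensions are therefore at most $\lceil4k\log_2n\rceil$ and $k'$ at every scale.

**Proof of the lower bound in Theorem 5:** Use (8) with $t=1$, $B=\lfloor2\eta/3\rfloor$, $k=\lfloor d_X/(4\log_2n)\rfloor$, and $k'=d_Y$. All ratios are at most $3B/2\le\eta$. ∎

**Proof of Theorem 2:** Fix $n$, and choose $t$ at which the minimum defining $\bar r(n)$ is at least $\bar r(n)/2$. By symmetry, assume $d_X(t)\ge d_Y(t)$.

If $d_X(t)\ge4\log_2n$, use the block construction with
$$B=1,\qquad k=\min\{n,\lfloor d_X(t)/(4\log_2n)\rfloor\},\qquad k'=\min\{n,d_Y(t)\}.$$
Then (8) is at least $c\,\bar r(n)/\sqrt{\log n}$. The required dimension bounds hold at scales up to $t$ by monotonicity. At larger scales no point is shattered, because all the square roots lie in an interval of length less than $t$.

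If $d_X(t)<4\log_2n$, then $\bar r(n)\le8\log_2n/\sqrt n$. Use the two ratios $1+sxy$ on $\{\pm1\}^2$ with uniform marginals, where $s=\frac14$ or $s=\frac14+\frac1{4\sqrt n}$. Their values of MI differ by at least $1/(16\sqrt n)$, and (7) gives $\chi^2\le e^{1/15}-1$. Lemma 6 yields risk at least $c/\sqrt n$.

Finally, place these finite models, for all $n$, on disjoint subsets of $\mathbb N$ in each variable. Extend every function by $1$ outside its own domain. On any line, the other models contribute only the constant section $1$. In the first case this is already the section of $w_0$; in the second there are at most three sections. The dimension bounds thus hold for the union. ∎

**Proof of Theorem 3:** By symmetry, suppose that $D=\lceil C_1n^2t^4\log^3n\rceil$ points $x_i$ are $t$-shattered by the sections at some $y_1$. Necessarily $y_1\ne y_0$. We will choose a small $c_1$, then a large $C_2$, and finally $C_1$, all depending only on $\eta$.

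*Extracting a cube.* Put $\tau:=t\eta^{-1/4}$ and $\varepsilon:=c_1/n\le\tau$. The $2^D$ shattering functions give vectors $(\log g(x_i,y_1))_i$, any two of which differ by at least $4\tau$ in some coordinate. Round them down to multiples of $\varepsilon$. At most $Cn/c_1$ values occur, and Lemma 1 gives a $3\tau$-cube of dimension at least $D/\ell^2-1$, where $\ell\le C\log(C_1n/c_1)$.

Sort its gaps $\beta_i-\alpha_i$ into at most $C\log n$ dyadic ranges, and keep the most populous range. If $C_1$ is large enough, we obtain $\gamma\ge3\tau$ and a cube of dimension $d$ such that
$$\gamma\le\beta_i-\alpha_i\le2\gamma,\qquad d\ge C_2n^2t^4\ge C_2n\ge C_2t^{-4}.\tag{9}$$

*Two hypotheses.* Let $\phi(z):=e^z/(1+e^z)$. For $z\in\mathbb R^d$, define $P_z$ as follows: $X$ is uniform on the $d$ selected points, and given $X=x_i$, $Y$ equals $y_1$ with probability $\phi(z_i)$ and $y_0$ otherwise.

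The null law is $P_\alpha$; write $p_i:=\phi(\alpha_i)$. Put $s:=\tau^2/\gamma\le\gamma/9$, so that $\alpha_i-s<\alpha_i<\beta_i-s$. Under the prior, draw $z_i\in\{\alpha_i-s,\beta_i-s\}$ independently, with weights chosen to give $E\phi(z_i)=p_i$. All arguments of $\phi$ lie in a bounded interval depending only on $\eta$. Consequently
$$\mathrm{Var}\,\phi(z_i)=(p_i-\phi(\alpha_i-s))(\phi(\beta_i-s)-p_i)\in[ct^2,Ct^2].$$

*Their MI differs.* With $H$ the binary entropy,
$$I(P_z)=H\Big(\frac1d\sum_i\phi(z_i)\Big)-\frac1d\sum_iH(\phi(z_i)).$$
Since $H''\le-4$, we have $EH(\phi(z_i))\le H(p_i)-ct^2$. Both averages have standard deviation at most $1/\sqrt d\le t^2/\sqrt{C_2}$, and $H$ is Lipschitz on the relevant interval. There is thus $c_2=c_2(\eta)>0$ such that, for large $C_2$,
$$I(P_z)\ge I(P_\alpha)+c_2t^2\quad\text{with prior probability at least }0.9.$$

*They are hard to distinguish.* Let $\xi_i:=(\phi(z_i)-p_i)/\sqrt{p_i(1-p_i)}$, and let $\xi_i'$ be independent copies. The integral in (7) equals $1+d^{-1}\sum_i\xi_i\xi_i'$. The products $\xi_i\xi_i'$ are independent, bounded, and centered, with variance at most $Ct^4$. Since $n/d\le1/C_2$, for large $C_2$ we get
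$$1+\chi^2\le\prod_iE\exp\Big(\frac nd\xi_i\xi_i'\Big)\le\exp(Cn^2t^4/d)\le1.01.$$
The total variation distance is therefore at most $0.05$.

*Returning to the model.* Each vector used above is within $\varepsilon$, in every coordinate, of a vector $(\log g(x_i,y_1)-s')_i$ with $g\in\mathcal G$ and $s'\in\{0,s\}$. Since $g(\cdot,y_0)=1$, the law defined by this vector has a ratio of the form $abg$, and so belongs to $\mathcal P(\mathcal G)$. The replacement changes an $n$-sample law by at most $n\varepsilon=c_1$ in total variation. It changes MI by at most $C\varepsilon\le Cc_1t^2$. For small enough $c_1\le0.01$, Lemma 6 applies with $\Delta=c_2t^2/2$. ∎

**Proof of Theorem 4:** Assume statement 4. Then $\delta\to0$, so Theorem 1 gives statements 1 and 2. Adding the constant function $1$ to $\mathcal G$ raises each dimension by at most one and includes all product laws. Thresholding the resulting estimator at $\epsilon/2$ gives statement 3.

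Assume statement 2. Clip $\tilde v_n$ to $[\eta^{-3},\eta^3]$, which contains the values of $w$, and evaluate (4) on $n$ fresh samples. By (6), the expected error is at most $C\{Eh^2(\tilde v_n,w)+n^{-1/2}\}$. This gives statement 1.

Finally, suppose that a sectional dimension is infinite at some $t\le1$. Theorem 3 gives $R_n(\mathcal G)\ge ct^2$ for all large $n$, so statement 1 fails. In that proof we may now take $D$ arbitrarily large while the set of rounded values stays fixed. We can therefore arrange (9) with all pairs $(\alpha_i,\beta_i)$ equal, and then $P_\alpha$ is a product law.

The mixture of the alternatives in $\mathcal P(\mathcal G)$ is within $0.06$ of $P_\alpha^n$ in total variation. These alternatives have MI at least $\epsilon:=c_2t^2/2$ with prior probability at least $0.9$. A test as in statement 3 would reject with probability at most $0.25$ under $P_\alpha^n$ and at least $0.675$ under the mixture, which is impossible. This holds for all large $n$, and hence for all $n$, so statement 3 fails. ∎

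## REFERENCES

[1] T. Suzuki, M. Sugiyama, and T. Tanaka, "Mutual information approximation via maximum likelihood estimation of density ratio," *Proc. IEEE ISIT*, 2009.

[2] R. Livni and Y. Mansour, "Graph-based discriminators: Sample complexity and expressiveness," *NeurIPS*, 2019.

[3] L. N. Coregliano and M. Malliaris, "A packing lemma for VCN$_k$-dimension and learning high-dimensional data," arXiv:2505.15688, 2025.

[4] R. Holzman, S. Moran, and A. Shlimovich, "Uniform laws of large numbers in product spaces," arXiv:2603.24493, 2026.

[5] H. Y. Chen, "A semiparametric odds ratio model for measuring association," *Biometrics*, vol. 63, 2007.

[6] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] S. Sreekumar and Z. Goldfeld, "Neural estimation of statistical divergences," *J. Mach. Learn. Res.*, vol. 23, 2022.

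[8] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, 1995.

[9] T. B. Berrett and R. J. Samworth, "Efficient functional estimation and the super-oracle phenomenon," *Ann. Statist.*, vol. 51, 2023.

[10] H. Holzmann and A. Meister, "Local polynomial density ratio estimation," arXiv:2609.38412, 2026.

[11] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," *AISTATS*, 2020.

[12] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, vol. 44, 1997.

[13] Y. Cai and C. Daskalakis, "Learning multi-item auctions with (or without) samples," *FOCS*, 2017.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[15] P. Rigollet and A. J. Stromme, "On the sample complexity of entropic optimal transport," *Ann. Statist.*, vol. 53, 2025.

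[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
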